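# Sampling, Information, and the Time to Reach Minimal Curb Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blume's population-learning dynamics converge to minimal curb sets when all agents take large samples. This paper relates the expected waiting time to the number $I$ of agents who use more than one observation. Populations have a common size $N$, inertia is fixed, and there are no mistakes. In an open set of $5\times5$ games the time is at least exponential in $I$, whatever the sample sizes. Under Blume's hypothesis it is therefore exponential in $N$. Yet one assignment of sample sizes, under which almost everyone takes a single observation, gives polynomial time in every two-player game, if the tolerance for almost best replies is small and positive. For bounded sample sizes, with a few agents whose samples are large enough for the game, $I=O(\log N)$ suffices for polynomial time, and this order cannot be improved. If moreover all revisions use samples, the bound on their size is large, and $\log N\ll I\ll N$, I find the exact constant in the worst-case exponent. With three players, an open set of games takes exponential time under every assignment of sample sizes.

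## 1 Introduction

This paper asks how quickly large populations can learn to play within a minimal curb set. Curb sets, due to Basu and Weibull [1991], are product sets of strategies that contain all best replies to beliefs supported on them. In Blume's [1994] dynamic each agent either best responds to the opposing populations, adopts an almost best reply to a sample from them, or remains inactive. Sample sizes may differ across agents. Blume's Proposition 1 establishes almost sure convergence to a minimal curb set when the *smallest* sample is large enough. Hurkens [1995] and Young [1998] obtain convergence for dynamics with finite memory.

I show that Blume's hypothesis makes convergence exponentially slow in the worst case, and I determine how much can be gained by giving it up. Call an agent informed if she uses more than one observation. Let $I$ be the number of informed agents, counting best responders in expectation. Fix the probability $\lambda_3\in(0,1)$ of inactivity, let each population have size $N$, and exclude mistakes. Let $T$ be the expected time to reach a minimal curb set from the worst initial state.

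Consider two-player games with at most $m$ strategies per player in which samples of size $K$ can reveal every best reply. Let the tolerance for almost best replies be small. Suppose that at least half of all revisions use samples, that no sample is larger than $K$, and that at least $m$ agents in each population take samples of size $K$. If $m\ge5$ and $K$ is large, given $\lambda_3$, the following statements hold in the worst case over these games.

1. The order of $\log T$ is $I+\log N$. Thus learning takes polynomial time if and only if $I=O(\log N)$.
2. The best attainable degree of the polynomial lies between $(2m-9)(K-2)$ and $2mK$.
3. If all revisions use samples, agent $i$ has sample size $k_i$, and $\log N\ll I\ll N$, then
$$\log T\sim\frac{2}{1+\lambda_3}\sum_{i:\,k_i\ge2}\Big(1+\frac12+\dots+\frac1{k_i-1}\Big).$$

The lower bounds hold on an open set of games whose only minimal curb set is a strict equilibrium. Those in the first two statements hold for arbitrary sample sizes and any proportion of best responders. With three players no such choice helps: an open set of $3\times5\times4$ games always requires time exponential in $N$.

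Informed agents have two effects. They are needed to discover best replies to mixed beliefs. But they may also refuse to follow a newly discovered strategy until nearly everyone they observe has done so. An agent with one observation follows whomever she sees. With two players, such agents make the number of adherents of a curb set move like a fair random walk, with variance of order $N$ per period. The informed agents add an adverse drift of order $I$, and crossing a distance $N$ against this drift costs a factor exponential in $I$. With three players even a minimal sample contains two observations, and the fair walk is lost.

Several earlier results are close. Benaïm and Weibull [2003] show that large populations stay for exponentially long times near attractors of their mean dynamic. Arieli and Young [2016] show that better-reply learning with independent revisions can be exponentially slow in weakly acyclic games, and that aggregate shocks speed it up. Sandholm [2001] and Oyama, Sandholm and Tercieux [2015] show that small samples lead to equilibria satisfying $p$-dominance conditions. My upper bound needs no aggregate shocks, acyclicity or dominance, and my lower bounds treat all assignments of sample sizes in one game.

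The neutrality of single observations is known. Arigapudi, Heller and Schreiber [2025] note it in coordination games, where they show that mixing sample sizes can stabilize miscoordination. Becchetti et al. [2023] show that the voter model is almost optimal among memoryless rules for spreading the opinion of a fixed source. Here there is no fixed source, and the agents who make discoveries also obstruct their spread. The exponential test functions below are adapted from the diffusion calculation of fixation probabilities in Kimura [1962].

Section 2 sets up the model. Section 3 proves the upper bounds, Section 4 constructs the examples, and Section 5 concludes.

## 2 The Setup

Until Section 4.1 there are two populations, $p=1,2$, of $N$ agents each. They play a finite game $G$ with strategy sets $S_p$. Write $\Delta(X)$ for the distributions on $X$ and $BR_p$ for the pure best reply correspondence. A nonempty product $Q=Q_1\times Q_2$ is *curb* if $BR_p(\Delta(Q_{-p}))\subseteq Q_p$ for both $p$. It is *minimal* if it contains no other curb set. An $\epsilon$-best reply is a pure strategy whose payoff is within $\epsilon$ of the maximum.

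A state assigns a pure strategy to each agent. In every period the agents update simultaneously and independently. Agent $i$ does the following.

- With probability $\lambda_1$ she adopts a best reply to the distribution in the other population.
- With probability $\lambda_2$ she draws $k_i\ge1$ agents from that population, with replacement, and chooses uniformly among the $\epsilon$-best replies to the sample distribution.
- With probability $\lambda_3$ she keeps her strategy.

This is Blume's dynamic without mistakes. The revision probability $\alpha:=\lambda_1+\lambda_2=1-\lambda_3\in(0,1)$ is fixed throughout. A *design* specifies $\lambda_1$, $\lambda_2$ and the $k_i$, all of which may depend on $N$.

A revision is *informed* unless it uses a sample of size one. The probability $e_i$ that a revision by $i$ is informed equals $1$ if $k_i\ge2$, and $\lambda_1/\alpha$ otherwise. Summing over both populations, let
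$$I:=\sum_i e_i,\qquad J:=I+\sum_i(k_i-1),\qquad H:=\sum_i\sum_{j=1}^{k_i-1}\frac1j .$$
If all $k_i\le K$, then $I\le J\le KI$. If also $\lambda_1=0$, then $I\le H\le KI$.

Let $\tau$ be the first time at which the state is supported on a minimal curb set. Let $T$ be the maximum of $E\tau$ over initial states.

For $m,K\ge2$, let $\mathcal G(m,K)$ consist of the pairs $(G,\epsilon)$ with $\#S_p\le m$ and $\epsilon\ge0$ that satisfy two conditions.

**(C1)** If $Q$ is a minimal curb set, all $\epsilon$-best replies to beliefs in $\Delta(Q_{-p})$ belong to $Q_p$.

**(C2)** If $\emptyset\ne\Theta\subseteq S_{-p}$, every strategy in $BR_p(\Delta(\Theta))$ is an $\epsilon$-best reply to some sample of size $K$ with entries in $\Theta$.

These are the properties behind Blume's Lemmas 4 and 5, and they exclude no game. By compactness, (C1) holds for all small $\epsilon$. Given $\epsilon>0$, rounding of beliefs gives (C2) for all large $K$. Under (C1) the process never leaves a minimal curb set.

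Call a design *$(m,K)$-complete* if $\lambda_1\le\lambda_2$ and at least $m$ agents in each population have sample size $K$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\alpha,G,\epsilon,m,K$ and on auxiliary parameters fixed in a proof, but not on $N$ or the design. All bounds are asserted for sufficiently large $N$.

## 3 Dynamics

In this section $(G,\epsilon)\in\mathcal G(m,K)$ and the design is $(m,K)$-complete. Convergence has two stages: one agent finds a minimal curb set, and the others follow her. The first stage is Blume's closure argument, carried out by a bounded number of agents.

**Lemma 1** *From any state, the expected time until some agent uses a strategy of a minimal curb set is at most $W:=CN^{(2m-2)K}$.*

**Proof:** In each population appoint one agent with sample size $K$ as a keeper. Let $\Theta_p$ be the set of strategies of the keepers in $p$. If $\Theta_1\times\Theta_2$ is not curb, some $s\notin\Theta_p$ belongs to $BR_p(\Delta(\Theta_{-p}))$. Population $p$ then has fewer than $m$ keepers, so it has another agent with sample size $K$.

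By (C2), with probability at least $\lambda_3^{2m}(\alpha/2)N^{-K}/m$ all keepers are inactive while this agent draws a suitable sample and adopts $s$. Make her a keeper. After at most $2m-2$ such steps $\Theta_1\times\Theta_2$ is curb, and hence contains a minimal curb set. The whole sequence has probability at least $cN^{-(2m-2)K}$, and it can be attempted again after any failure. □

For the second stage I track a binary label $X_i\in\{0,1\}$ for each agent. Let $x_p$ be the share of ones in population $p$, and let $y_i$ be that share in the population opposing $i$. Put
$$Z:=\sum_iX_i,\qquad z:=\frac Z{2N},\qquad w:=z(1-z),\qquad u:=\frac{x_1-x_2}2 .$$
Primes denote next period's values. One-period expectations are conditional on the history.

**Lemma 2** *Suppose the new labels are independent, with $P(X_i'=1)=(1-\alpha)X_i+\alpha f_i$ and $f_i\in[0,1]$. Let $\mu$ and $v$ be the mean and variance of $\zeta:=Z'-Z$. Let $\Lambda:=\alpha\sum_i|f_i-y_i|$ and*
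$$v_0:=2N\big[\alpha(2-\alpha)w+\alpha(2-3\alpha)u^2\big].$$

*(i) $\mu=\alpha\sum_i(f_i-y_i)$, $\ |v-v_0|\le\Lambda$, and $|Eu'-(1-2\alpha)u|\le\Lambda/(2N)$.*

*(ii) $4\alpha(1-\alpha)Nw\le v_0\le2Nw$, and $y_i(1-y_i)\le2w$.*

*(iii) For $\gamma\ge0$,*
$$\gamma\big(\mu+\tfrac12\gamma ve^{-\gamma}\big)\le\log Ee^{\gamma\zeta}\le\gamma\big(\mu+\tfrac12\gamma ve^{\gamma}\big).$$
*Under the tilted law $\tilde E[\,\cdot\,]:=E[\,\cdot\,e^{\gamma\zeta}]/Ee^{\gamma\zeta}$ the labels remain independent, the variance of $\zeta$ is at most $ve^\gamma$, and $|\tilde E\zeta|\le|\mu|+\gamma ve^\gamma$.*

**Proof:** The claims about $\mu$ and $Eu'$ follow by summation, using $\sum_iy_i=Z$. If all $f_i=y_i$, the variances of the labels add up to
$$N\big[2\alpha(1-\alpha)(x_1+x_2-2x_1x_2)+\alpha^2\big(x_1(1-x_1)+x_2(1-x_2)\big)\big].$$
The two expressions in $x_1,x_2$ equal $2w+2u^2$ and $2w-2u^2$. So the sum is $v_0$, and the first and last inequalities in (ii) follow. The function $q(1-q)$ is concave, which gives $v_0\le2Nw$. It is 1-Lipschitz on $[0,1]$, which gives $|v-v_0|\le\Lambda$.

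Tilting preserves independence. It multiplies the variance of a label with mean $q$ by $e^\gamma/(1-q+qe^\gamma)^2\in[e^{-\gamma},e^\gamma]$. The first two derivatives of $\log Ee^{\gamma\zeta}$ are the tilted mean and variance, so integration gives (iii). □

I now define the labels. A *search phase* lasts until some agent uses a strategy of a minimal curb set $Q$. During it all labels are zero. At its end that agent receives label one, and a *spreading phase* begins. In this phase label one certifies that an agent plays in $Q$.

Choose $r\in(0,1)$ such that, for every minimal curb set $Q$, best replies to beliefs with weight at least $1-r$ on $Q_{-p}$ lie in $Q_p$. Compactness provides such an $r$. By (C1), a revising agent $i$ adopts a strategy of $Q$ with probability at least
$$f_i:=\frac{\lambda_2}\alpha\,y_i^{k_i}+\frac{\lambda_1}\alpha\max\Big\{0,\,1-\frac{1-y_i}r\Big\}.$$
Using independent coin tosses, give her label one with probability exactly $f_i$, and only if she adopts such a strategy. Inactive agents keep their labels. If $Z$ falls to zero, a new search phase begins. If $Z$ reaches $2N$, the process has converged.

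Direct calculation gives $0\le y_i-f_i\le(k_i-1+e_i/r)\,y_i(1-y_i)$. By Lemma 2,
$$-\mu=\Lambda\le2\alpha Jw/r. \tag{1}$$

**Lemma 3** *Let $F$ be positive and increasing on $\{0,\dots,2N\}$, and let $\eta>0$. If $EF(Z')\ge F(Z)+\eta$ in every period of a spreading phase, then $T\le(1+W)F(2N)/\eta$.*

**Proof:** $F(Z)$ does not decrease during a search phase or at its end. It is bounded by $F(2N)$, so the expected total number of spreading periods is at most $F(2N)/\eta$. Each search phase is followed by at least one spreading period, and has conditional expected length at most $W$. □

The general upper bound follows.

**Proposition 1** *If $(G,\epsilon)\in\mathcal G(m,K)$ and the design is $(m,K)$-complete, then $T\le N^{2mK}e^{CJ}$.*

**Proof:** Let $B:=3/(r(1-\alpha))$ and $\gamma:=BJ/N$. Suppose first that $J\le c_0N$, with $c_0$ small. Then (1) and Lemma 2 give $ve^{-\gamma}\ge2\alpha(1-\alpha)Nw$, and hence
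$$\mu+\tfrac12\gamma ve^{-\gamma}\ge\alpha Jw/r. \tag{2}$$
In a spreading phase $w\ge1/(4N)$. Thus $F(Z):=e^{\gamma Z}$ satisfies $EF(Z')\ge F(Z)+c/N^2$. Lemma 3 yields $T\le CN^{(2m-2)K+2}e^{2BJ}$, which suffices.

Now let $J>c_0N$. Suppose one population has at least $n<N$ labels equal to one, and put $n':=\min\{2n,N\}$. The $n'$ agents with the smallest samples in the other population have total sample size at most $n'(1+J/N)$. They all revise and receive label one with probability at least
$$(\alpha/2)^{2n}(n/N)^{2n(1+J/N)}.$$
Apply this for the powers of two $n<N$. Since $\sum n\log(N/n)\le\sum\sqrt{nN}\le CN$, the product is at least $e^{-C(N+J)}$. One population then has only ones. In the next period $Z=2N$ with probability at least $(\alpha(1-\alpha))^N$. Restarting after each failure gives $T\le(W+C\log N)e^{C(N+J)}$, and $N<J/c_0$. □

The sample sizes can be chosen without knowing the game.

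**Corollary 1** *There is one sequence of designs under which $T$ is bounded by a polynomial in $N$ for every two-player game and every $\epsilon>0$ satisfying (C1). The polynomial depends on the game and on $\epsilon$.*

**Proof:** Let $\lambda_1=0$ and $\ell:=\lfloor(\log N)^{1/3}\rfloor$. In each population assign each of the sample sizes $2,\dots,\ell$ to $\ell$ agents, and size one to everyone else. Then $J\le2\log N$, and for any $m,K$ the design is eventually $(m,K)$-complete. □

### 3.1 The Cost of an Observation

The constant in the exponent can be identified when informed agents are numerous but form a vanishing fraction. Call a sequence of designs *$K$-sparse* if $\lambda_1=0$, all $k_i\le K$, $I\to\infty$ and $I/N\to0$. Define
$$\kappa:=\frac2{2-\alpha}=\frac2{1+\lambda_3},\qquad g(z):=\sum_{i:\,k_i\ge2}(1+z+\dots+z^{k_i-2}).$$
Then $\int_0^1g=H$. On $[0,1]$ we have $I\le g\le KI$ and $0\le g'\le K^2I$.

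**Lemma 4** *Along a $K$-sparse sequence, suppose the labels of Lemma 2 have $f_i=y_i$ when $k_i=1$, and $f_i=y_i^{k_i}+o(1)$ uniformly otherwise. Fix $\beta>0$ and $\delta'\in(0,1)$. If $|u|\le\delta'$, then $P(|u'|>\delta')\le e^{-cN}$, and for $0\le\gamma=O(I/N)$,*
$$\mu+\frac{\beta g(z)}{4N}\,ve^{\pm\gamma}=\alpha wg(z)\Big(\frac\beta\kappa-1\Big)+O(\delta'I)+o(I). \tag{3}$$
*The constant in $O(\delta'I)$ depends only on $\beta$ and $K$.*

**Proof:** Here $\Lambda\le I=o(N)$. Since $|1-2\alpha|<1$, the first claim follows from Lemma 2(i) and Hoeffding's inequality. Next, $\sum_i(z-z^{k_i})=wg(z)$ and $|y_i-z|=|u|$. Hence $\mu=-\alpha wg(z)+O(\delta'I)+o(I)$. Lemma 2 also gives $ve^{\pm\gamma}=4\alpha Nw/\kappa+O(\delta'N)+o(N)$. Substitution gives (3). □

**Proposition 2** *Let $(G,\epsilon)\in\mathcal G(m,K)$. Along any $K$-sparse sequence of $(m,K)$-complete designs,*
$$\log T\le(\kappa+o(1))H+2mK\log N .$$

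**Proof:** Fix $\beta>\kappa$ and $\delta\in(0,1/4)$. Let $\chi:[0,1]\to[0,1]$ be Lipschitz, equal to one within distance $\delta$ of $\{0,1\}$, and zero beyond distance $2\delta$. With $B$ as in Proposition 1, set
$$\gamma(z):=\frac{\beta g(z)}{2N}+\frac{BJ}N\chi(z),\qquad\Phi(Z):=2N\int_0^z\gamma,\qquad F:=e^\Phi .$$
Then $\gamma=\gamma(z)$ lies between $cI/N$ and $CI/N$, and
$$|\Phi(Z+\zeta)-\Phi(Z)-\gamma\zeta|\le CI\zeta^2/N^2. \tag{4}$$

I claim that $\mu+\frac12\gamma ve^{-\gamma}\ge cIw$ whenever $|u|\le\delta'$, for a small fixed $\delta'$. Within distance $\delta$ of the endpoints, $\gamma\ge BJ/N$ and the derivation of (2) applies. Elsewhere $w\ge\delta/2$ and $\gamma\ge\beta g(z)/(2N)$, so the claim follows from (3). Lemma 2(iii) now gives $\log Ee^{\gamma\zeta}\ge cwI^2/N$.

By (1) and Lemma 2, $\tilde E\zeta^2\le Cw(N+I^2)$. Use (4) and Jensen's inequality under the tilted law to obtain
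$$\log\frac{EF(Z')}{F(Z)}\ge\log Ee^{\gamma\zeta}-\frac{CI}{N^2}\tilde E\zeta^2\ge\frac{wI^2}N\Big(c-\frac CI-\frac{CI}N\Big).$$
The last factor is eventually bounded away from zero. Hence $EF(Z')\ge F(Z)+c/N^2$ in a spreading period with $|u|\le\delta'$.

Modify the labelling by resetting all labels to zero whenever $|u|$ exceeds $\delta'$. By Lemma 4 this lowers $EF(Z')$ by at most $F(2N)e^{-cN}=e^{O(I)-cN}=o(N^{-2})$. Lemma 3 therefore applies to the modified labels, and gives $T\le N^{2mK}e^{\Phi(2N)}$. Finally,
$$\Phi(2N)\le\beta H+8\delta BJ\le(\beta+8\delta BK)H.$$
Let $\beta\downarrow\kappa$ and $\delta\downarrow0$. □

## 4 Examples

One family of games shows how little room these bounds leave. Let
$$\rho:=\tfrac12\min\{\alpha,1-\alpha\}^2,\qquad K\ge K_0:=10/\rho^2,\qquad m\ge5,\qquad L:=2m-8 .$$
Note that $\rho\le1/8$ and $1/K\le\rho/80\le\alpha/320$.

In the game $\Gamma(m,K)$ each player $p$ has a default strategy $o_p$, a blocking strategy $b_p$ and a target strategy $s_p^*$. Player 2 also has a strategy $a$. Finally there are strategies $d_0,\dots,d_L$. Those with even index belong to player 1 and the others to player 2. Thus each player has $m$ strategies. Call $d_1,\dots,d_L$ *doors*, and put
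$$D:=\{d_0,\dots,d_{L-1}\},\qquad S^*:=\{d_L,s_1^*,s_2^*\}.$$
For a belief $\sigma$ about the opponent and a set $A$ of strategies, write $\bar\sigma(A):=1-\sigma(A)$. The payoffs below are affine in $\sigma$, so they define a bimatrix game.

| Strategy | Trigger | Payoff against $\sigma$ |
|---|---|---|
| $o_p$ | none | $0$ |
| $a$ | $o_1$ | $1-2K\bar\sigma(o_1)$ |
| $d_0$ | $a$ | $1-2K\bar\sigma(a)$ |
| $s_p^*$ | $S^*$ | $1-2K\bar\sigma(S^*)$ |
| $b_p$ | $D$ | $2K-2K^2\bar\sigma(D)$ |
| $d_j,\ j\ge1$ | $d_{j-1}$ | $2K-1-2K(K-1)\bar\sigma(d_{j-1})$ |

A door opens only when the evidence for its trigger is almost, but not quite, unanimous.

Say that $(G,\epsilon)$ is *close to* a game $\Gamma$ if every payoff of $G$ is within $1/8$ of the corresponding payoff of $\Gamma$, and $0\le\epsilon\le1/4$. Every adopted strategy is then a $\frac12$-best reply in $\Gamma$. A strategy that beats all others by at least 1 in $\Gamma$ is the unique $\epsilon$-best reply in $G$. I say that such a strategy *wins*. All payoff comparisons below are made in $\Gamma$.

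**Lemma 5** *If $(G,\epsilon)$ is close to $\Gamma(m,K)$, then the strict equilibrium $(s_1^*,s_2^*)$ is the only minimal curb set of $G$, and $(G,\epsilon)\in\mathcal G(m,K)$.*

**Proof:** The winning replies to pure strategies are
$$o_1\to a\to d_0,\qquad D\to b_p,\qquad b_1\to o_2\to o_1,\qquad b_2\to o_1,\qquad S^*\to s_p^* .$$
Against $K-1$ copies of $d_{j-1}$ and one strategy outside $D$, the door $d_j$ earns 1 and all other strategies earn at most 0. A curb set with a strategy outside $S^*$ therefore contains $o_1,a,d_0$, and then successively $d_1,\dots,d_L$. So every curb set meets $S^*$, and hence contains both target strategies. This proves the first claim and (C1).

For (C2), let $s$ be a $\frac12$-best reply to a belief on $\Theta$. I exhibit a sample of size $K$ from $\Theta$ against which $s$ wins.

If $s$ is $a$, $d_0$, $s_p^*$ or $b_p$, then $\Theta$ meets its trigger. Take $K$ copies of a strategy in the intersection.

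If $s=d_j$ is a door, then $d_{j-1}\in\Theta$. Also $\Theta\not\subseteq D$, because $b_p$ wins on $\Delta(D)$. Take the sample described above.

If $s=o_p$, then $\Theta$ is contained in none of the disjoint sets $\{o_1\},\{a\},S^*,D$. If it has an element outside all four, take $K$ copies of that element. Otherwise take at least two entries from each of two of these sets. In both cases all payoffs other than that of $o_p$ are at most $-1$. □

Until Section 4.1, $(G,\epsilon)$ is close to $\Gamma(m,K)$. The next bounds do not depend on the size of the sample.

**Lemma 6** *Let $y$ be the share of the trigger of $s$ in the opposing population. Consider a revision by a best responder, or one based on a sample of any size $k$.*

*(i) If $s$ is $a$, $d_0$ or $s_p^*$, it is adopted with probability at most $y+2/K$. For a sample with $k\le K$ the probability is $y^k$. For an informed revision with $y\le1/4$ it is at most $3y/4$.*

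*(ii) A door is adopted only in informed revisions, and with probability at most $(4y)^{K-1}$. If $y\le1-\rho$, the probability is at most $1/100$.*

**Proof:** Let $\hat y$ be the weight of the trigger in the agent's belief, so that $E\hat y=y$.

(i) Comparison with $o_p$ shows that adoption requires $\hat y>1-1/K$. Moreover $s$ wins if $\hat y=1$. This gives the second claim, and Markov's inequality gives the first. In an informed revision $E\hat y^2\le y(1+y)/2$. For $y\le1/4$ the probability is thus at most $\frac58y/(1-1/K)^2\le\frac34y$.

(ii) Comparison with $o_p$ and $b_p$ shows that adoption requires $0<1-\hat y<1/(K-1)$. For best responders the claims follow at once. A sample must have size $k\ge K$ and contain at least $n$ copies of the trigger, where $n$ is the least integer above $k(K-2)/(K-1)$. We have $n\ge\max\{K-1,k/2\}$. For $y\le1/4$ the probability is therefore at most $2^ky^n\le(4y)^{K-1}$, and for larger $y$ this last bound is trivial. If $y\le1-\rho$, adoption requires $\hat y-y\ge\rho/2$. By Hoeffding's inequality this has probability at most $e^{-K\rho^2/2}\le e^{-5}<1/100$. □

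From now on the process starts with all agents at their default strategies. Let $x_t(s)$ be the share of $s$ in its population at time $t$. Let $\theta$ be the first time at which a strategy in $D$ has share above $1-\rho$. Inertia spreads the agents along the best-reply cycle, and this makes $\theta$ large.

**Lemma 7** *For every design, $P(\theta\le t)\le te^{-cN}$.*

**Proof:** Call a period typical if every new share is within $1/K$ of its conditional expectation. By Hoeffding's inequality a period is atypical with probability at most $e^{-cN}$. In typical periods, Lemma 6(i) gives
$$x_{t+1}(a)\le(1-\alpha)x_t(a)+\alpha x_t(o_1)+3/K,$$
$$x_{t+1}(d_0)\le(1-\alpha)x_t(d_0)+\alpha x_t(a)+3/K .$$
Since $x_t(d_0)+x_t(o_1)\le1$, two typical periods give
$$x_{t+2}(d_0)\le(1-\alpha)^2x_t(d_0)+2\alpha(1-\alpha)+\alpha^2x_t(o_1)+6/K\le1-2\rho+6/K\le1-\rho .$$
At times 0 and 1 the share of $d_0$ is at most $3/K$. For a door $d_j$, if $x_t(d_{j-1})$ and $x_t(d_j)$ are at most $1-\rho$, then
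$$x_{t+1}(d_j)\le(1-\alpha)(1-\rho)+\alpha/100+1/K\le1-\rho .$$
By induction, $\theta>t$ if the first $t$ periods are typical. □

I will repeatedly use the following consequence of $\tau\ge1$ and $E\tau=\sum_{t\ge0}P(\tau>t)$:
$$P(\tau\le t)\le(1+t)q\ \text{ for all }t\quad\Longrightarrow\quad T\ge1/(8q). \tag{5}$$

**Proposition 3** *If $(G,\epsilon)$ is close to $\Gamma(m,K)$, then $T\ge ce^{cI}$ for every design.*

**Proof:** Let $Z_p$ count the agents of population $p$ who play in $S^*$. Let $I_p:=\sum_{i\in p}e_i$ and $\omega_p:=1-I_p/(4N)\in[3/4,1]$. Define
$$V:=\sqrt{\omega_2}\,Z_1+\sqrt{\omega_1}\,Z_2 .$$
Consider a time before $\theta$ at which $V\le N/5$. Then both $Z_p\le N/4$, and Lemma 6 gives
$$EZ_p'\le(1-\alpha)Z_p+\alpha\omega_pZ_{-p}+\alpha I_p/100 .$$
Since $\sqrt{\omega_1\omega_2}\le1-I/(8N)$, it follows that
$$EV'\le V-\frac{\alpha I}{8N}V+\frac{\alpha I}{100}.$$
$V'$ is a sum of $2N$ independent terms in $[0,1]$. With $\gamma:=\alpha I/(100N)$, Hoeffding's lemma gives
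$$\log Ee^{\gamma V'}\le\gamma\Big(EV'+\frac{N\gamma}4\Big)\le\gamma\Big(V-\frac{\alpha I}{8N}\Big(V-\frac N{10}\Big)\Big)\le\gamma\max\Big\{V,\frac N{10}\Big\}.$$
Hence $e^{\gamma V_t}-te^{\gamma N/10}$ is a supermartingale when stopped at $\theta$ or at the first time $V>N/5$. It starts at 1, and convergence requires $V>N/5$. Optional stopping and Lemma 7 yield
$$P(\tau\le t)\le te^{-cN}+(1+t)e^{-\alpha I/1000}.$$
Now use $I\le2N$ and (5). □

If every sample has at least two observations, then $I=2N$. If $\lambda_1$ is fixed and positive, then $I\ge2\lambda_1N$. In either case the waiting time is exponential in $N$.

Having few informed agents also carries a cost. Only they can hold doors, so a sample that opens the next door is hard to draw.

**Proposition 4** *If $(G,\epsilon)$ is close to $\Gamma(m,K)$, then $T\ge N^{(2m-9)(K-2)}$ for every design.*

**Proof:** By Proposition 3 we may assume $I\le(\log N)^2$. Put $M:=6(\log N)^2$. An agent holds a door only if her latest revision was informed. At any fixed time these latter events are independent across agents, with probabilities at most $e_i$. By Chernoff's bound, more than $M$ agents hold doors with probability at most $2^{-M}$.

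Let $n_j(t)$ be the expected number of agents using $d_j$ at time $t$, and let $\pi_j:=\sup_tP(x_t(d_j)>0)$. For $j\ge2$, Lemma 6(ii) gives
$$n_j(t+1)\le(1-\alpha)n_j(t)+\alpha I\big[(4M/N)^{K-1}\pi_{j-1}+2^{-M}\big].$$
Since $n_j(0)=0$, we obtain $\pi_j\le I\big[(4M/N)^{K-1}\pi_{j-1}+2^{-M}\big]$. The term $2^{-M}$ vanishes faster than every power of $N$. Iteration from $\pi_1\le1$ therefore gives
$$\pi_L\le N^{-(L-1)(K-1)+o(1)}.$$
No target strategy is adopted before $d_L$ has appeared, so $P(\tau\le t)\le t\pi_L$. Apply (5), with $L-1=2m-9$. □

The same games attain the constant of Proposition 2.

**Proposition 5** *If $(G,\epsilon)$ is close to $\Gamma(m,K)$, then $\log T\ge(\kappa-o(1))H$ along every $K$-sparse sequence of designs.*

**Proof:** Give label one to the agents who play in $S^*$. Only the $I$ informed agents can hold the door $d_{L-1}$. By Lemma 6, $f_i=y_i$ if $k_i=1$, and otherwise
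$$0\le f_i-y_i^{k_i}\le(4I/N)^{K-1}=o(1).$$
So Lemma 4 applies. Fix $\beta\in(0,\kappa)$ and $\delta\in(0,1/4)$. Let $\Phi(Z):=\beta\int_0^zg$, $F:=e^\Phi$ and $\gamma:=\beta g(z)/(2N)$. Inequality (4) holds for this $\Phi$ too.

I first bound the quadratic term in (4). By Lemma 2, $\tilde E\zeta=O(I)$. For $Y:=\zeta-\tilde E\zeta$, Hoeffding's lemma gives $\tilde Ee^{sY}\le e^{s^2N/4}$ for all real $s$. Averaging over a centered normal $s$ with variance $2h$ gives $\tilde Ee^{hY^2}\le(1-hN)^{-1/2}$ whenever $0\le hN<1$. As $\zeta^2\le2Y^2+O(I^2)$,
$$\log\tilde Ee^{CI\zeta^2/N^2}=O(I/N+I^3/N^2)=o(I^2/N).$$
Together with Lemma 2(iii) and (3), this shows that for $|u|\le\delta'$,
$$\log\frac{EF(Z')}{F(Z)}\le\gamma\alpha wg(z)\Big(\frac\beta\kappa-1\Big)+\big(O(\delta')+o(1)\big)\frac{I^2}N .$$
For $z\in[\delta,1-\delta]$ the first term is at most $-cI^2/N$, with $c$ independent of $\delta'$. Choose $\delta'$ so small that $EF(Z')\le F(Z)$ on this interval. For $z<\delta$ the same inequality gives $EF(Z')\le e^{\beta K\delta I+o(I)}$. For $z>1-\delta$ we have $F(Z)\ge e^{\beta H-\beta K\delta I}$.

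Initially $Z=u=0$. Stop when $z>1-\delta$ or $|u|>\delta'$. Optional stopping, as in Proposition 3, gives
$$P(\tau\le t)\le te^{-cN}+(1+t)e^{-\beta H+2\beta K\delta I+o(I)}.$$
Since $I\le H=o(N)$, (5) implies $\liminf(\log T)/H\ge\beta(1-2K\delta)$. Let $\delta\downarrow0$ and $\beta\uparrow\kappa$. □

Propositions 1–5 together give the three statements of the introduction.

**Corollary 2** *Let $m\ge5$ and $K\ge K_0$. Take a sequence of $(m,K)$-complete designs with all $k_i\le K$.*

*(i) $\log T=O(I+\log N)$ for every pair in $\mathcal G(m,K)$, and pairs close to $\Gamma(m,K)$ attain this order. In particular, $T$ is polynomially bounded for every pair in $\mathcal G(m,K)$ if and only if $I=O(\log N)$.*

*(ii) If $I$ is bounded, then $T=O(N^{2mK})$ for every pair in $\mathcal G(m,K)$. No design achieves $T<N^{(2m-9)(K-2)}$ for a pair close to $\Gamma(m,K)$.*

*(iii) If $\lambda_1=0$, $I/\log N\to\infty$ and $I/N\to0$, then $\limsup(\log T)/H\le2/(1+\lambda_3)$ for every pair in $\mathcal G(m,K)$. For pairs close to $\Gamma(m,K)$ the ratio converges to this bound.*

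### 4.1 Three Players

Now let there be three populations of size $N$. As in Blume's model, a sampling agent draws independently from each opposing population and responds to the product of the two sample distributions. A design may give her a different sample size for each population. Curb sets are defined with independent beliefs.

Let $K\ge K_0$. The game $\Gamma_3$ has strategy sets
$$\{o_1,d_0,s_1^*\},\qquad\{o_2,a,b_2,d^{(2)},s_2^*\},\qquad\{o_3,b_3,d^{(3)},s_3^*\}.$$
The payoffs of $o_p$, $a$ and $d_0$ are those in the table. Each $d^{(p)}$ has the payoff of a door with trigger $d_0$, and $b_p$ has its payoff from the table with $D=\{d_0\}$. In each case $\sigma$ is the belief about the owner of the trigger. Put $S_1^*:=\{s_1^*\}$, and $S_p^*:=\{d^{(p)},s_p^*\}$ for $p=2,3$. The payoff of $s_p^*$ is
$$1-2K\Big(1-\prod_{q\ne p}\sigma_q(S_q^*)\Big).$$

**Proposition 6** *If $(G,\epsilon)$ is close to $\Gamma_3$, then the strict equilibrium $s^*=(s_1^*,s_2^*,s_3^*)$ is the only minimal curb set of $G$, and $T\ge e^{cN}$ for every design.*

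**Proof:** Let $Q$ be curb. Suppose $Q_1\ne\{s_1^*\}$. The cycle of winning replies $o_1\to a\to d_0\to b_2\to o_1$ does not depend on player 3, and it puts both $o_1$ and $d_0$ in $Q_1$. Both doors win when the belief about player 1 has weight $1/K$ on $o_1$ and the rest on $d_0$. So $Q$ contains both doors, then $s_1^*$, and then $s_2^*$ and $s_3^*$. If instead $Q_1=\{s_1^*\}$, then $s_1^*$ is a best reply throughout $Q_2\times Q_3$. This forces $Q_p\subseteq S_p^*$ for $p=2,3$, and again $s^*\in Q$.

Start from the default strategies and suppose that all periods are typical. The proof of Lemma 7 applies to $o_1$, $a$ and $d_0$ without change, so the share of $d_0$ stays at most $1-\rho$. The proof of Lemma 6(ii) uses only comparisons with $o_p$ and $b_p$. Thus a revising agent adopts a door with probability at most $1/100$.

Adoption of $s_p^*$ requires $\prod_{q\ne p}\sigma_q(S_q^*)\ge1/2$. By independence and Markov's inequality, its probability is at most $2\prod_{q\ne p}x_t(S_q^*)$. If all three shares $x_t(S_q^*)$ are at most $1/4$, then
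$$x_{t+1}(S_p^*)\le\frac{1-\alpha}4+\alpha\Big(\frac18+\frac1{100}\Big)+\frac2K\le\frac14 .$$
Convergence therefore requires an atypical period. Hence $P(\tau\le t)\le te^{-cN}$, and (5) completes the proof. □

## 5 Conclusion

Large samples allow a population to find a minimal curb set, but they can keep it from moving there for an exponentially long time. With two players the two tasks can be divided: a few informed agents search, and the rest respond to single observations. A polynomial guarantee leaves room for only logarithmically many informed agents, and its degree must grow with the game. With three players no such division works in all games.

These are worst-case statements for large $N$, and the examples depend on the degree of inertia through $K_0$. They concern the dynamic without mistakes. Whether the fast designs retain Blume's criterion for selection among minimal curb sets is not addressed here.

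## References

Arieli, I. and H. P. Young [2016], "Stochastic Learning Dynamics and Speed of Convergence in Population Games," *Econometrica* 84, 627–676.

Arigapudi, S., Y. Heller and A. Schreiber [2025], "Heterogeneous Noise and Stable Miscoordination," arXiv:2305.10301.

Basu, K. and J. W. Weibull [1991], "Strategy Subsets Closed under Rational Behavior," *Economics Letters* 36, 141–146.

Becchetti, L., A. Clementi, A. Korman, F. Pasquale, L. Trevisan and R. Vacus [2023], "On the Role of Memory in Robust Opinion Dynamics," arXiv:2302.08600.

Benaïm, M. and J. W. Weibull [2003], "Deterministic Approximation of Stochastic Evolution in Games," *Econometrica* 71, 873–903.

Blume, A. [1994], "Learning, Experimentation, and Long-Run Behavior in Games," working paper, University of Iowa.

Hurkens, S. [1995], "Learning by Forgetful Players," *Games and Economic Behavior* 11, 304–329.

Kimura, M. [1962], "On the Probability of Fixation of Mutant Genes in a Population," *Genetics* 47, 713–719.

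Oyama, D., W. H. Sandholm and O. Tercieux [2015], "Sampling Best Response Dynamics and Deterministic Equilibrium Selection," *Theoretical Economics* 10, 243–281.

Sandholm, W. H. [2001], "Almost Global Convergence to $p$-Dominant Equilibrium," *International Journal of Game Theory* 30, 107–116.

Young, H. P. [1998], *Individual Strategy and Social Structure*, Princeton University Press.
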